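# How far can the learning curve of a perceptron fall?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a perceptron with real weights can have the "phase transitions" generated by the error shell formalism. For $d$ weights, every target and every continuous input distribution, the worst hypothesis consistent with $m$ examples is shown to have expected error at least $(d-1)/(m+2d-2)$. In the thermodynamic limit $m=\alpha d$, the lowest possible learning curve is $1/\alpha$, up to a term smaller than every power of $1/\alpha$. A transition to perfect generalization is therefore impossible. Phase transitions nevertheless occur. We construct one which falls to exactly $1/\alpha$, and show that to leading order no larger fall is possible.

## 1 Introduction

The learning curves of VC-theory decay smoothly, while those of statistical physics may drop abruptly, as the Ising perceptron does when it reaches perfect generalization [9]. Kowalczyk, Szymański, Bartlett and Williamson [12] obtained both kinds from one bound, by counting error patterns separately in each "error shell". Depending on the assumed shell sizes, their bound gives anything from slow decay to a sudden drop almost to zero. Yet the two systems they solve, both perceptrons with real weights and continuous inputs, have smooth true curves. It is natural to ask whether this is an accident of the examples. Can some input distribution give such a perceptron a phase transition, and how low can its curve go?

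The usual lower bounds do not settle this, because they restrict the distribution. It is adversarial in [6, 11], uniform in [13] and log-concave in [1], and the constants are not sharp. The closest earlier result concerns bounded, non-degenerate random linear programs in $d-1$ variables: the optimum violates a fresh constraint with probability exactly $(d-1)/(m+1)$ [2, 7]. This applies to a perceptron once some fixed point is likely to lie in the convex hull of the normalized sample. If there is a centre of symmetry, $O(d)$ examples ensure this [19]. In general, the guarantee given by the centerpoint theorem and [10] requires of order $d^2$ examples, so it says nothing when $m$ is proportional to $d$.

We prove a lower bound with the optimal leading constant which needs no symmetry and holds for all $m$ and $d$ (Theorem 3). The main idea is to replace the fixed point by a common point of the convex hulls of several independent samples, drawn until no common point remains. Early stopping forces large errors in one way, and late stopping forces them in another. Intersections of random hulls were studied for other purposes in [4, 17]. A second argument makes the correction term almost exponentially small in $m/d$ (Theorem 5). Finally, we construct a perceptron whose curve jumps from essentially the highest possible level to the lowest (Theorems 6 and 7).

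## 2 The formalism and two lower bounds

We keep the notation of [12]. The hypothesis space $H$ consists of the perceptrons $x\mapsto\theta(w\cdot x)$, where $\theta$ is the unit step, $w\in\mathbf R^d\setminus\{0\}$ and $d\ge2$. The target has weight vector $t$. Throughout, the input distribution $\mu$ is *continuous*, meaning that every hyperplane through the origin has measure zero. Inputs may be feature vectors. Thus perceptrons with a threshold, and higher order neurons in any number of variables, are included whenever those variables have a density.

For a sample $S$, let $\epsilon_H^{max}(S)$ be the supremum of the errors of the hypotheses consistent with $t$ on $S$. The *learning curve* $\epsilon_H^{av}(m)$ is its expectation over $m$-samples. It is non-increasing in $m$. We write
$$D=d-1,\qquad \alpha=m/d.$$

Replace each input $x$ by $x/(t\cdot x)$. Then $\mu$ becomes a measure on the $D$-dimensional affine space $X=\{x\,;\,t\cdot x=1\}$ which vanishes on hyperplanes. A hypothesis is right where $w\cdot x>0$ and wrong where $w\cdot x<0$. Adding a small positive multiple of $t$ to $w$ breaks ties, so
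$$\epsilon_H^{max}(S)=\sup\{\mu(f<0)\ ;\ f\text{ affine on }X,\ f\ge0\text{ on }S\}.\tag{1}$$

Almost surely any $d$ sample points are linearly independent. Hence each face of $\operatorname{conv}S$ of dimension less than $D$ is a simplex, and its vertices are the only sample points it contains. Interiors of convex hulls are taken in $X$.

We start with a geometric form of the leave-one-out argument (cf. [7]).

**Lemma 1** *Suppose a convex set $B(T)\subset X$, disjoint from $\operatorname{conv}T$, is assigned measurably to each $m$-sample $T$. Call a point $x$ of an $(m+1)$-sample $S$ essential if $B(S\setminus x)$ meets $\operatorname{conv}S$. Then the expected number of essential points is at most $(m+1)\epsilon_H^{av}(m)$.*

**Proof.** Fix $T$ with $B(T)\ne\emptyset$. There is a non-constant affine $f$ with $f\ge0$ on $T$ and $f\le0$ on $B(T)$. If $x$ is essential in $T\cup\{x\}$, some point of $B(T)$ has the form $\lambda x+(1-\lambda)y$ with $\lambda>0$ and $y\in\operatorname{conv}T$. Hence $f(x)\le0$. By continuity and (1), this has probability at most $\epsilon_H^{max}(T)$. Average over $T$ and sum over the $m+1$ points. $\Box$

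**Lemma 2** *Let $S_1,\dots,S_L$ be independent samples.*

*(i) If their convex hulls have no common point, then $\sum_l\epsilon_H^{max}(S_l)\ge1$.*

*(ii) Almost surely the following holds for every $I\subset\{1,\dots,L\}$. If sets $J_l\subset S_l$, $l\in I$, have at most $D$ points each and their convex hulls have a common point, then $\sum_{l\in I}(d-|J_l|)\le D$.*

**Proof.** (i) Describe each hull by finitely many affine inequalities. By Farkas' lemma there are affine functions $f_l$, non-negative on $S_l$, with $\sum_lf_l\equiv-1$. The sets $\{f_l<0\}$ cover $X$, and (1) applies.

(ii) A random input almost surely avoids any given proper linear subspace of $\mathbf R^d$. So the span of $j\le d$ random inputs meets a fixed $a$-dimensional subspace in dimension $\max(0,a+j-d)$. By induction, the spans of the $J_l$ meet in dimension $\max(0,d-\sum_l(d-|J_l|))$. Almost surely this holds for all of the finitely many choices of indices. A common point in $X$ makes this dimension positive. $\Box$

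Our main result follows.

**Theorem 3** *For every continuous $\mu$, every target and every $m\ge1$,*
$$\epsilon_H^{av}(m)\ \ge\ \frac{d-1}{m+2(d-1)}.\tag{2}$$

**Proof.** Put $\epsilon=\epsilon_H^{av}(m)$. Draw independent $(m+1)$-samples $S_1,S_2,\dots$ with convex hulls $C_1,C_2,\dots$, and an independent uniform direction $v$ parallel to $X$. Let
$$\tau=\min\{L\ ;\ C_1\cap\dots\cap C_L=\emptyset\}.$$
There are two disjoint balls of positive measure. The pairs $C_{2j-1},C_{2j}$ are therefore disjoint independently, with the same positive probability, and $E\tau<\infty$. The event $\{\tau\ge l\}$ depends only on $S_1,\dots,S_{l-1}$. Lemma 2.i and Wald's identity give
$$1\le E\sum_{l\le\tau}\epsilon_H^{max}(S_l)=\epsilon_H^{av}(m+1)\,E\tau\le\epsilon\,E\tau.\tag{3}$$

*Choice of the convex sets.* Fix affine coordinates $y_1,\dots,y_D$ on $X$. Order the points $y\in X$ lexicographically by
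$$(\operatorname{dist}(y,C_\tau),\,y_1,\dots,y_D),$$
and denote this order by $\prec$. Let $z$ be the first point of the non-empty compact set $\bigcap_{l<\tau}C_l$. Since the distance is convex, every proper convex combination of $y\prec z$ and $y'\preceq z$ precedes $z$. Hence, for $l<\tau$, the set
$$A_l=\{y\ ;\ y\prec z\text{ and }y\in C_j\text{ for all }j<\tau,\ j\ne l\}$$
is convex. It is disjoint from $C_l$ by the choice of $z$. It is empty if $z$ is interior to $C_l$, since otherwise it would contain points arbitrarily near $z$. For $l\le\tau$ define
$$B_l=\begin{cases}\bigcap_{j<\tau}C_j&(l=\tau),\\ A_l&(l<\tau,\ A_l\ne\emptyset),\\ \{z+sv\ ;\ s>0\}\setminus C_l&(l<\tau,\ A_l=\emptyset).\end{cases}$$
In each case $B_l$ is convex and disjoint from $C_l$.

For $l\le\tau$ and $x\in S_l$, repeat the whole construction with $x$ deleted from $S_l$, and mark the results with primes. Then $l\le\tau'\le\tau$, so $B_l'$ is defined. Let $N_l$ be the number of $x\in S_l$ for which $B_l'$ meets $C_l$. Apply Lemma 1 conditionally on $v$ and on all samples other than $S_l$, and sum over $l$. This gives
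$$E\sum_{l\le\tau}N_l\le(m+1)\,\epsilon\,E\tau.\tag{4}$$

*Counting essential points.* Let $l<\tau$. We claim that
$$z\notin\operatorname{conv}(S_l\setminus x)\quad\Longrightarrow\quad z\in B_l'.\tag{5}$$
If $\tau'=l$, this is immediate. If $l<\tau'<\tau$, then $z\in C_{\tau'}$ and $z'\notin C_{\tau'}$, so $z\prec'z'$. If $\tau'=\tau$, the order is unchanged and $z'$ is a point of $\bigcap_{j<\tau}C_j$ other than $z$, so again $z\prec'z'$. In the last two cases $z\in A_l'=B_l'$, which proves (5).

Suppose $z$ is not interior to $C_l$. Let $J_l$ be the vertex set of the smallest face of $C_l$ containing $z$. Then (5) applies to every $x\in J_l$, and $N_l\ge|J_l|$.

Suppose $z$ is interior to $C_l$. Almost surely the ray from $z$ in direction $v$ leaves $C_l$ at a point $q$ in the relative interior of a facet. Let $x$ be one of the $D$ vertices of this facet. If $z\notin\operatorname{conv}(S_l\setminus x)$, then (5) applies. Otherwise $\tau'=\tau$, $z'=z$ and $A_l'=A_l=\emptyset$, so $q\in B_l'$. Hence $N_l\ge D$.

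An index of the first kind falls short of $D$ by at most $(d-|J_l|)-1$. By Lemma 2.ii, these shortfalls total at most $D-1$. Therefore
$$\sum_{l\le\tau}N_l\ge(\tau-1)D-(D-1)=\tau D-(2D-1).$$
Substituting this into (4) and using (3), we obtain
$$(m+1)\epsilon\ \ge\ D-\frac{2D-1}{E\tau}\ \ge\ D-(2D-1)\epsilon,$$
which is (2). $\Box$

In the thermodynamic limit, (2) becomes $1/(\alpha+2)$. For large $\alpha$ the term 2 can almost be removed. The following lemma adapts the "golfing scheme" of Gross [8] to combinations with non-negative coefficients.

**Lemma 4** *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge3$ and $K=\lfloor c\alpha/\ln\alpha\rfloor\ge1$. Let $y$ be a random unit vector in $\mathbf R^d$ with $Eyy^{\top}=I/d$, and let $\Gamma$ be the cone generated by $m+1$ independent copies of $y$. Put $g=Ey+\xi/m$, where $\xi$ is an independent standard Gaussian vector. Then*
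$$d\,E\operatorname{dist}(g,\Gamma)^2\le4^{-K}.$$

**Proof.** For a random vector $r$, put $\|r\|_p=(E|d\,y\cdot r|^p)^{1/p}$, with $y$ independent of $r$. In particular $\|r\|_2^2=d\,E|r|^2$. We first show that, for a random function $\psi$ independent of $y_1,\dots,y_b$ and for $2\le p\le b/d$,
$$\Big\|\frac1b\sum_{i=1}^b\psi(y_i)y_i-E_y[\psi(y)y]\Big\|_p\le c_0\sqrt{pd/b}\ \big(E|\psi(y)|^p\big)^{1/p},\tag{6}$$
where $c_0\ge1$ is absolute.

We use Rosenthal's inequality in the form given in [16]. For independent $Z_i$, the $L^p$-norm of $\sum(Z_i-EZ_i)$ is at most an absolute constant times
$$\sqrt p\,\Big(\sum EZ_i^2\Big)^{1/2}+p\,\Big(\sum E|Z_i|^p\Big)^{1/p}.$$
Condition on $\psi$ and $y$, and take $Z_i=(d/b)\,\psi(y_i)\,y\cdot y_i$. The kernel $\kappa(y,y')=d(y\cdot y')^2$ has mean 1 in each variable. With $W=E_{y'}[\kappa(y,y')|\psi(y')|^p]$, Jensen's inequality and $|y\cdot y'|\le1$ give
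$$\sum EZ_i^2\le(d/b)W^{2/p},\qquad\sum E|Z_i|^p\le(d/b)^{p-1}W.$$
Since $p(d/b)^{1-1/p}\le2\sqrt{pd/b}$ and $EW=E|\psi(y)|^p$, (6) follows.

Take two disjoint halves of the sample, each of size $n=\lfloor(m+1)/2\rfloor$. Let $r_0$ be $g$ minus the mean of the first half. For $k=1,\dots,K$, put $p_k=2K/k$, and choose in the second half disjoint batches of sizes
$$b_k=\big\lceil\max(16c_0^2p_kd,\ 2^{-k-1}n)\big\rceil.$$
Their total size is at most $n/2+K+32c_0^2Kd(1+\ln K)$, which is at most $n$ if $c$ is small. By (6) with $\psi\equiv1$, and the Gaussian bound $\|\xi/m\|_p\le\sqrt p/\alpha$, we also have $\|r_0\|_{p_1}\le1/8$ if $c$ is small. Define recursively
$$\psi_k(y)=d\,y\cdot r_{k-1},\qquad r_k=r_{k-1}-\frac1{b_k}\sum_{i\in\text{batch }k}\psi_k(y_i)y_i.$$
Here $E_y[\psi_k(y)y]=r_{k-1}$, so (6) gives $\|r_k\|_{p_k}\le\frac14\|r_{k-1}\|_{p_k}$. As the $p_k$ decrease,
$$\|r_{k-1}\|_{p_k}\le2^{-2k-1},\qquad\|r_K\|_2\le2^{-2K-3}.$$

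We have written $g$ as the mean of the first half, plus $K$ batch sums, plus $r_K$. Discard $r_K$ and every term with $|\psi_k(y_i)|>2^{-k-1}$. If $\phi_k$ is the discarded part of $\psi_k$, then
$$E\phi_k^2\le(2^{-k-1})^{2-p_k}E|\psi_k|^{p_k}\le4^{-k-1}4^{-K}.$$
Isotropy gives $d\,|E_y[\phi_k(y)y]|^2\le E_y\phi_k^2$. Adding the variance, the discarded part of batch $k$ has squared $\|\cdot\|_2$-norm at most $(1+d/b_k)E\phi_k^2\le2E\phi_k^2$. Everything discarded thus has norm at most $2^{-K}/\sqrt2+2^{-2K-3}\le2^{-K}$.

In what remains, the coefficients equal $1/n$ on the first half and are at least $-1/n$ on the second. Repeat the construction with the halves exchanged, and average the two results. All coefficients are now non-negative, so we have a point of $\Gamma$ within $2^{-K}$ of $g$ in $\|\cdot\|_2$. $\Box$

**Theorem 5** *For every continuous $\mu$, every target and $\alpha\ge3$,*
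$$\epsilon_H^{av}(m)\ \ge\ \frac{d-1}{m+1}-2^{-\lfloor c\alpha/\ln\alpha\rfloor}.\tag{7}$$

**Proof.** We may assume $K=\lfloor c\alpha/\ln\alpha\rfloor\ge1$. For a distribution vanishing on proper subspaces, an invertible linear change of coordinates makes $y=x/|x|$ satisfy $Eyy^\top=I/d$ [5, 18]. Such a change does not affect the learning curve. Take $g$ as in Lemma 4, and an independent uniform direction $v$ parallel to $X$.

Let $\pi_T$ be the nearest point map onto $\operatorname{cone}T$, and put $w_T=\pi_T(g)-g$. The nearest point is characterized by $w_T\cdot x\ge0$ on $T$ and $w_T\cdot\pi_T(g)=0$. If $g\notin\operatorname{cone}T$, let $B(T)=\{x\in X\,;\,w_T\cdot x<0\}$. Otherwise $z=g/(t\cdot g)$ lies in $\operatorname{conv}T$, and we let $B(T)=\{z+sv\,;\,s>0\}\setminus\operatorname{conv}T$. Let $N$ be the number of essential points of an $(m+1)$-sample $S$.

Suppose $g\notin\operatorname{cone}S$, and let the smallest face containing $\pi_S(g)$ have $j$ generators. Deleting any such generator $x$ changes the nearest point, so $w_{S\setminus x}\cdot x<0$. Thus $N\ge j$. For almost every $g$ projected into this face, the derivative of $\pi_S$ has rank at most $j$ and norm at most 1. Hence $\operatorname{div}\pi_S(g)\le j$.

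Suppose $g$ is interior to $\operatorname{cone}S$, so that $\operatorname{div}\pi_S(g)=d$. Delete one of the $D$ vertices of the facet through which the ray from $z$ leaves $\operatorname{conv}S$, and call the result $T$. If $g\notin\operatorname{cone}T$, then $w_T\cdot g=-|w_T|^2<0$ and $z\in B(T)$. Otherwise the exit point of the ray lies in $B(T)$. Thus $N\ge d-1$.

In both cases $N\ge\operatorname{div}\pi_S(g)-1$ almost surely. Gaussian integration by parts (used in this way in [15]), the Cauchy–Schwarz inequality and Lemma 4 give
$$E\operatorname{div}\pi_S(g)=d+m\,E[\xi\cdot w_S]\ge d-m\sqrt{d\,E|w_S|^2}\ge d-m2^{-K}.$$
Lemma 1 completes the proof. $\Box$

## 3 Examples of extreme learning curves

We now compare these bounds with two examples. The first has the highest possible curve, to leading order. The second falls from that level to $1/\alpha$.

### 3.1 1-dimensional higher order neuron

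This neuron thresholds a polynomial of degree less than $d$, with uniform inputs on $[0,1]$ and a constant target. Its worst consistent hypothesis errs on about $d/2$ of the largest gaps between sample points. For $r\le m+1$, the $r$ largest gaps have expected total length
$$\frac r{m+1}\Big(1+\sum_{j=r+1}^{m+1}\frac1j\Big);\tag{8}$$
see [12, Eqns. 17, 18]. For $\alpha\ge1/2$, the curve therefore tends to $(1+\ln2\alpha)/(2\alpha)$ in the thermodynamic limit.

No perceptron is substantially worse. The proof combines standard tools, and we include it to measure the size of the transition below.

**Theorem 6** *There is an absolute constant $c_1$ such that, for every continuous $\mu$, every target and $\alpha\ge3$,*
$$\epsilon_H^{av}(m)\le\frac{\ln\alpha+c_1\ln\ln\alpha}{2\alpha}.\tag{9}$$

**Proof.** Let $|H|_j^n$ be the average number of error patterns with $j$ errors on $n\ge d$ points. We bound it by the method of [3]. Each such pattern is a cell in weight space. An extreme ray of this cell is an oriented hyperplane of $X$ through $D$ sample points, with at most $j$ points on its negative side. Each such hyperplane belongs to at most $2^D$ cells.

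Keep each point independently with probability $p$. With probability at least $p^D(1-p)^j$, the hyperplane is spanned by kept points and has none on its negative side. By the upper bound theorem [14], $r$ points have at most $2\binom r\rho$ such hyperplanes, where $\rho=\lfloor D/2\rfloor$. Hence
$$|H|_j^n\le2^d\binom n\rho p^{\rho-D}(1-p)^{-j}.\tag{10}$$

For $\epsilon k\ge1$, the error shell bound [12, Theorem 2] with $\gamma=\epsilon-1/k$ gives
$$\Pr(\epsilon_H^{max}>\epsilon)\le2\sum_{\epsilon k-1\le j\le k}\binom kj\binom{m+k}j^{-1}|H|_j^{m+k}.$$
The factor 2 is valid because a binomial variable reaches the integer part of its mean with probability at least $1/2$.

Take $M=\lceil\ln\alpha\rceil\ge2$, $k=(M-1)m$ and $p=M^{-2}$. The ratio of binomial coefficients is at most $(1-1/M)^j$. Inserting (10) gives a geometric series with ratio $M/(M+1)$, so
$$\Pr(\epsilon_H^{max}>\epsilon)\le A\exp\Big(-\epsilon m\,\frac{M-1}{M+1}\Big),\qquad A=3(2M)^{d+1}(2eM\alpha)^{d/2}.$$
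This also holds trivially for $\epsilon k<1$. Integrating the minimum of this bound and 1 yields $\epsilon_H^{av}(m)\le\frac{M+1}{M-1}\cdot\frac{1+\ln A}m$, which implies (9). $\Box$

### 3.2 A perceptron with a phase transition

**Theorem 7** *Let $\alpha_0>2$. For every large $d$ there is a probability density on $\mathbf R^{d-1}$ such that the perceptron with a threshold and a constant target satisfies, as $d\to\infty$ and $m/d\to\alpha$,*
$$\liminf\epsilon_H^{av}(m)\ge\frac{1+\ln\big(2\alpha(1-2/\alpha_0)\big)}{2\alpha}\qquad(0<\alpha<\alpha_0),\tag{11}$$
$$\lim\epsilon_H^{av}(m)=\frac1\alpha\qquad(\alpha>\alpha_0).\tag{12}$$

The distribution has three parts. A "wall" hides a higher order neuron. A small group of weights can switch the wall off, but only until a "lock" has received enough examples to fix those weights near zero.

**Proof.** Put $\beta=2/\alpha_0$, $k=\lfloor\sqrt d\rfloor$, $n=d-1-k$ and $\lambda=\beta k/d$. Let $s$ be uniform on $[0,1]$, and let $\xi\in\mathbf R^k$ and $\zeta\in\mathbf R^n$ be standard Gaussian, all independent. Let $e_1$ be the first unit vector of $\mathbf R^k$. For $R>1$ define
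$$(a,b)=\begin{cases}(R\xi,\ 0)&(s\le\lambda,\text{ the lock}),\\(e_1,\ R^{\beta-s}\zeta)&(\lambda<s\le\beta,\text{ the wall}),\\(0,\ (1,s,\dots,s^{n-1}))&(s>\beta,\text{ the neuron}).\end{cases}$$
Add independent noise, uniform on the ball of radius $\eta\le1$, so that the input has a density. Hypotheses are affine functions $f=w_0+u\cdot a+v\cdot b$, and errors occur where $f<0$.

The estimates below are limits as $R\to\infty$, uniform in $\eta$, or limits as $\eta\to0$ for fixed $R$. For each $d$ we fix first $R$ and then $\eta$, so as to be within $1/d$ of the corresponding upper and lower limits for all $m\le d^2$.

We use Wendel's theorem [19]: $N$ Gaussian vectors in $\mathbf R^j$ lie in an open half-space bounded by a hyperplane through the origin with probability $2^{1-N}\sum_{i<j}\binom{N-1}i$. Otherwise the origin is almost surely interior to their convex hull. As $j\to\infty$, this probability tends to 1 if $\lim N/j<2$, and to 0 if $\lim N/j>2$. The number of sample points in the lock is asymptotic in probability to $2k\alpha/\alpha_0$.

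*Before the transition.* Let $\alpha<\alpha_0$. With probability tending to 1, there is a $u$ with $u\cdot e_1>0$ and $u\cdot\xi_i>0$ at all sample points in the lock. (By rotational invariance, $e_1$ counts as one more random vector.) Choose $v$ to be the coefficients of a polynomial which is positive at all sample points in the neuron, and negative on nearly all of the $r=\lfloor(n-1)/2\rfloor$ largest gaps they leave in $[\beta,1]$.

Without noise, and for large $M$, the function $Mu\cdot a+v\cdot b$ is positive on the whole sample. It is negative wherever the polynomial is negative in $(\beta,1]$. These strict inequalities persist as $\eta\to0$, so Fatou's lemma applies. The neuron receives asymptotically $(1-\beta)m$ points, and (8), scaled by $1-\beta$, gives (11). If there are fewer than $r$ gaps, we take them all and obtain $1-\beta$. This is at least the right side of (11), since $1+\ln x\le x$.

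*After the transition.* Let $\alpha>\alpha_0$, and fix $s^*\in(2/\alpha,\beta)$. With probability tending to 1, the origin is interior both to the hull of the lock vectors $\xi_i$ and to the hull of the wall vectors $\zeta_i$ with $s_i\le s^*$. Let both hulls contain a ball of radius $\delta>0$ about the origin; $\delta$ does not depend on $R$ or $\eta$. Noise changes $f$ by at most $|u|+|v|$, so a consistent $f$ satisfies
$$\delta R|u|\le w_0+|u|+|v|,\qquad\delta R^{\beta-s^*}|v|\le w_0+2|u|+|v|.$$
Adding these gives $(\delta R^{\beta-s^*}-3)(|u|+|v|)\le2w_0$. For large $R$ we may therefore normalize $w_0=1$, and then $|u|+|v|=O(R^{s^*-\beta})$.

For large $R$, no such $f$ errs on the neuron, whose inputs are bounded. An error on the wall requires $R^{\beta-s}v\cdot\zeta<-1/2$. For $s\le s^*$ this has probability at most $1/2$. For $s>s^*$ its probability tends to zero as $R\to\infty$, uniformly in $f$ and $\eta$. Thus $\limsup_{R\to\infty}\epsilon_H^{max}\le\lambda+s^*/2$. Since $\lambda\to0$, letting $s^*\downarrow2/\alpha$ gives the upper bound in (12).

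Finally, fix $0<s^*<2/\alpha$. With probability tending to 1, some $v$ has $v\cdot\zeta_i>0$ at all sample points in the wall with $s_i\le s^*$. For large $R$, the function $1+R^{s^*-\beta}v\cdot b$ is consistent, and its error tends to $(s^*-\lambda)/2$. Letting $s^*\uparrow2/\alpha$ proves (12). $\Box$

At $\alpha_0$ this curve falls by a factor of at least $\frac12(1+\ln(2\alpha_0-4))$. It therefore has a jump whenever $\alpha_0>2+e/2\approx3.36$. For $\alpha_0=12$, the error falls from at least $0.166$ to $1/12$.

**Corollary 8** *Consider perceptrons with continuous inputs in the thermodynamic limit.*

*(i) For $\alpha>3$, the lowest possible value $\epsilon_{\min}(\alpha)$ of the learning curve satisfies*
$$\max\Big(\frac1{\alpha+2},\ \frac1\alpha-2^{\,1-c\alpha/\ln\alpha}\Big)\le\epsilon_{\min}(\alpha)\le\frac1\alpha.$$

*(ii) The largest factor by which a learning curve can jump at $\alpha_0$ is $(\frac12+o(1))\ln\alpha_0$, as $\alpha_0\to\infty$.*

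**Proof.** (i) Use (2), (7), and (12) with $2<\alpha_0<\alpha$. (ii) The upper bound is the ratio of (9) to (2), and Theorem 7 attains it. $\Box$

## 4 Discussion and conclusions

The sudden drops generated by the formalism of [12] do occur for perceptrons with real weights, even at a few examples per weight. They cannot end in perfect generalization. For large $d$ and $m=12d$, every continuous distribution leaves an expected worst error of at least about $1/14$, and $1/12$ is attainable. Any estimate of the shell sizes whose curve passes below (2) is false for every such perceptron. More generally, knowledge of the distribution and target can improve the universal bound (9) by at most a factor of about $\frac12\ln\alpha$.

Theorem 3 also has a purely geometric form. For every probability measure on $\mathbf R^D$ vanishing on hyperplanes, the heaviest open half-space missed by $m$ random points has expected measure at least $D/(m+2D)$.

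These results concern the worst consistent hypothesis, and a particular algorithm may do better. Continuity cannot simply be dropped, since a finitely supported distribution has an exponentially decaying curve. One gap remains: we have not proved that $\epsilon_{\min}(\alpha)$ equals $1/\alpha$ exactly. We conjecture that it does for every $\alpha\ge2$.

## References

[1] M.-F. Balcan and P.M. Long. Active and passive learning of linear separators under log-concave distributions. In *Proc. COLT*, 2013.

[2] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, **19**:1211–1230, 2008.

[3] K.L. Clarkson and P.W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, **4**:387–421, 1989.

[4] J.A. De Loera and T.A. Hogan. Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data. arXiv:1907.09698, 2019.

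[5] L. Dümbgen and D.E. Tyler. On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.*, **32**:247–264, 2005.

[6] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. and Comput.*, **82**:247–261, 1989.

[7] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, **25**:569–590, 2001.

[8] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, **57**:1548–1566, 2011.

[9] D. Haussler, M. Kearns, H.S. Seung, and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, **25**:195–236, 1996.

[10] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

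[11] A. Kontorovich and K.G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

[12] A. Kowalczyk, J. Szymański, P.L. Bartlett, and R.C. Williamson. Examples of learning curves from a modified VC-formalism. In *Adv. in NIPS 8*, pages 344–350, 1995.

[13] P.M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, **6**:1556–1559, 1995.

[14] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, **17**:179–184, 1970.

[15] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, **28**:1083–1104, 2000.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**:1679–1706, 1994.

[17] P. Soberón. Robust Tverberg and colorful Carathéodory results via random choice. arXiv:1606.08790, 2016.

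[18] D.E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, **15**:234–251, 1987.

[19] J.G. Wendel. A problem in geometric probability. *Math. Scand.*, **11**:109–111, 1962.
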